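# Fixed-Time Optimal Control for Unknown Lipschitz Strict-Feedback Systems via a Universal State Cost with Constant Control Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-optimal approaches to fixed-time reinforcement learning build the running cost from a model of the drift. This paper shows that, for a large class of underactuated plants, a cost $q(x)+u^\top Ru$ with constant $R$ can be chosen without such a model. The plants have a globally Lipschitz block strict-feedback form in unknown linear coordinates, a matched drift of polynomial growth, and a bounded input gain with bounded inverse. Only the actuated subspace and the growth degree are known. The class contains every controllable linear plant with that actuated subspace.

One explicit nonconvex function $q$ makes the optimal closed loop of every plant in the class globally fixed-time stable, with a plant-dependent time bound. For single-input plants with known uniform bounds, a second construction enforces any prescribed deadline on the whole family. Convergence is exact, and it persists when the cost-to-go is only within a constant factor of the optimum. In contrast, if the matched drift grows linearly, no state cost comparable to a power of the norm at infinity gives fixed-time convergence for any plant in the class.

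## 1. Introduction

The cost $|x|^2+|u|^2$ has a stabilizing optimal feedback for every controllable linear plant (Kalman, 1960). Reinforcement learning exploits this fact: the objective is fixed before the drift is known, and the policy is then learned from data (Vrabie et al., 2009). Fixed-time stability requires in addition that the state reach the origin within a time independent of the initial condition (Polyakov, 2012).

Optimal controllers with finite settling time are usually obtained by inverse-optimal design, in which the cost is computed from the plant and a Lyapunov function (Haddad and L'Afflitto, 2016; Jiménez-Rodríguez et al., 2017). Vu (2026) therefore identifies the drift first, builds the cost from the estimate, and obtains convergence to a residual set. That design also requires $g^\top\nabla V_d\ne0$ away from the origin, where $g$ is the input matrix and $V_d$ is the desired value function. This excludes underactuated plants with constant $g$, because $V_d$ has a local minimum on every translate of $\operatorname{im}g$ near the origin.

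Direct results cover finite-time convergence. Gugat et al. (2020) obtain it from nonsmooth tracking terms. The closest work is that of Weng, Chitour and Mason (2026a,b), who use convex costs that are weighted-homogeneous in the Brunovský coordinates of a known linear plant. They list fixed-time convergence and model uncertainty as further problems.

This leaves open whether the drift must be known in order to write down a fixed-time cost with the usual quadratic input penalty. The difficulty is peaking (Sussmann and Kokotović, 1991). The state cost must grow quickly enough to outweigh the control energy. It then also penalizes the overshoot that fast steering requires, and the directions of that overshoot depend on the unknown drift.

This paper establishes three results for the plants described in the abstract and specified in Assumption 1.

1. If the matched drift grows linearly, every state cost comparable to $\|x\|^p$ at infinity fails on every plant in the class (Theorem 1). This includes all two-power costs $|x|^a+|x|^b$.
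2. A single state cost, depending only on the actuated subspace and the growth degree, gives fixed-time stability for the entire class (Theorem 2). No bound on the plant parameters is needed, although the settling-time bound depends on the plant.
3. For uniformly bounded single-input families, every deadline can be enforced by a common state cost (Theorem 3). This covers every compact set of controllable single-input linear plants with a common input direction.

Several tools are classical. These are high-gain scaling (Gauthier et al., 1992), fixed-point steering (Lukes, 1972), the use of actuated states as controls (Goh, 1966), the transition-layer estimate of Modica and Mortola (1977), and the minimal support of B-splines (Curry and Schoenberg, 1966). Comparing the value function with the running cost follows Grimm et al. (2005), and multiplicative suboptimality follows Lincoln and Rantzer (2006). The new step is to shape the cost so that any near-optimal trajectory from far away must steer the unactuated state almost to zero within a bounded time.

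*Notation:* $|\cdot|$ is the Euclidean or induced norm. The state is $x=(y,v)\in\mathbb R^{n-m}\times\mathbb R^m$ with $1\le m<n$, and $\|x\|=\max\{|y|,|v|\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the plant, but not on the state or on the scale index $k$. Set $\nu=1/(2n^2)$.

## 2. Problem Formulation and Preliminary Estimates

### 2.1. Problem Formulation

Consider the control-affine system

$$
\dot y=F(y,v),\qquad \dot v=h(x)+G(x)u. \tag{1}
$$

The designer knows the splitting $x=(y,v)$ and an integer $d\ge1$.

**Assumption 1.** There is $L\ge1$ with the following properties. The maps $h,G$ are locally Lipschitz, $|h(x)|\le L(\|x\|+\|x\|^d)$, and $|G|,|G^{-1}|\le L$. For some matrix $P$ with $|P|,|P^{-1}|\le L$, the blocks of $Py=(\bar y_1,\dots,\bar y_s)$ satisfy

$$
\dot{\bar y}_i=D_i\bar y_{i+1}+\Delta_i(\bar y_1,\dots,\bar y_i),\qquad \bar y_{s+1}:=v. \tag{2}
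$$

Each $D_i$ is a constant matrix of full row rank, and each $\Delta_i$ is $L$-Lipschitz with $\Delta_i(0)=0$.

The quantities $L,P,D_i,\Delta_i,h,G$ and the block sizes are unknown. Every controllable linear plant whose input matrix has range $\{y=0\}$ satisfies the assumption. Indeed, write $F=Ay+Dv$ and choose $P$ so that the last $j$ blocks span $\operatorname{im}[D,\dots,A^{j-1}D]$.

Let $q$ be continuous and positive definite, let $R=R^\top>0$, and put $\ell=q(x)+u^\top Ru$. Define the value function and the cost-to-go of a trajectory by

$$
V(x_0)=\inf_{u\in L^2}\int_0^\infty\ell\,dt,\qquad W(t)=\int_t^\infty\ell\,dt'.
$$

The infimum is over solutions that start at $x_0$ and exist for all $t\ge0$.

**Definition 1 (Near-optimal trajectory).** For $\kappa\ge1$, a trajectory is *$\kappa$-optimal* if $W(t)\le\kappa V(x(t))$ for all $t\ge0$.

Optimal trajectories are $1$-optimal. If two running costs agree up to constant factors, a $\kappa$-optimal trajectory for one is $C\kappa$-optimal for the other. The settling-time proofs may therefore take $R=I$.

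### 2.2. Steering and Cost Estimates

**Lemma 1 (Steering).** Under Assumption 1 the following hold.

(a) Every $x_0$ can be steered to $0$ in time at most $1$ with $\|x(t)\|+|\dot v(t)|\le C\|x_0\|$.

(b) If $\|x_0\|\le1\le r$, then $x_0$ can be steered to $0$ with $\|x(t)\|\le C\sqrt r$ and

$$
\int\big(\|x\|^{1/n}+r^{-d}|u|^2\big)dt\le C\|x_0\|^{1/n}(\|x_0\|/r)^\nu .
$$

(c) If $\rho>0$ and $|y_0|\le\rho$, then $\dot y=F(y,v)$ can be steered from $y_0$ to $0$ in time at most $1$ by a step function with values $v_1,\dots,v_{2n+1}$. These satisfy $\rho\le|v_i|\le C\rho$, and $|y|\ge\rho$ at all $2n$ switching times. If $m=1$, the sign of $v_1$ can be prescribed.

*Proof.* See Appendix A. ∎

Both costs constructed below satisfy, for some $c_0>0$,

$$
q(x)\ge c_0\|x\|^{2d}\qquad\text{for }\|x\|\ge1. \tag{3}
$$

**Lemma 2 (Existence, stability and occupation time).** Under Assumption 1 and (3), an optimal control exists from every state. All $\kappa$-optimal trajectories converge to the origin, which is Lyapunov stable for them. Such a trajectory stays at $0$ once it arrives, and the time it spends in a Borel set $E$ is at most

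$$
\kappa\,\sup_E V\big/\inf_E q. \tag{4}
$$

*Proof.* By Lemma 1(a), $V$ is locally bounded and tends to $0$ at the origin. For each $\varepsilon>0$, one has $|\dot x|\le C_\varepsilon\ell$ when $\|x\|\ge\varepsilon$. The cost thus bounds both the time spent and the distance travelled outside the $\varepsilon$-ball. This gives boundedness, convergence and stability.

A minimizing sequence has bounded states and controls bounded in $L^2$. Along a subsequence, the states converge locally uniformly and the controls weakly. The limit solves (1) and is optimal by lower semicontinuity.

Finally, $W\le\kappa\sup_EV$ after any visit to $E$, which gives (4). After a visit to the origin, $W=0$. ∎

The settling time is therefore the measure of $\{t:x(t)\ne0\}$. The next lemma describes rapid motions of $v$, called *vertical moves*.

**Lemma 3 (Vertical moves).** Suppose that Assumption 1 and (3) hold, with $R=I$.

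(a) Let $\|x_0\|\le r$ and $1\le r\le\lambda$. The state $v$ can follow any piecewise smooth path from its initial value, of length at most $r$, at cost at most $C\int(\lambda+\sqrt q)\,|dv|$. Meanwhile $y$ moves by at most $Cr^2/\lambda$.

(b) Every trajectory arc in $\{\|x\|\ge1\}$ costs at least $c\int\sqrt q\,|dv|$.

The constants depend on $q$ only through $c_0$.

*Proof.* For (a), follow the path at speed $\lambda+\sqrt{q(x)}$, using $u=G^{-1}(\dot v-h)$. This takes time at most $r/\lambda\le1$, and $|\dot y|\le C\|x\|$ gives the displacement bound. Since $|h|^2\le C(1+q)$, one has $\ell\le C|\dot v|^2$, which gives the cost bound. For (b), use $q\le\ell$ and $|\dot v|^2\le C\ell$. ∎

### 2.3. Failure of Power-Law Costs

**Theorem 1 (Power-law obstruction).** Let Assumption 1 hold with $d=1$. Suppose that $c\|x\|^p\le q(x)\le C\|x\|^p$ for $\|x\|\ge1$, where $p>0$. For every $\kappa$ and $T$, there is an initial state from which no $\kappa$-optimal trajectory reaches $\{\|x\|\le1\}$ by time $T$.

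*Proof.* Suppose first that $p\le2$. Lemma 1(a) gives $V\le C\rho^2$ on $\{\|x\|\le\rho\}$ for $\rho\ge1$. If $\|x\|$ falls from $\rho$ to $\rho/2$ in time $t$ without exceeding $\rho$, then $\rho/2\le C\rho(t+\sqrt t)$ by the Cauchy–Schwarz inequality. Every halving thus takes time at least $c$.

Now let $p>2$ and fix $K\ge1$. From a state with $|y|\le\rho$ and $|v|\le K\rho$, move $v$ to $0$ with $\lambda=(K\rho)^{p/2}$. As $\rho\to\infty$, this costs $o(\rho^p)$ and moves $y$ by $o(\rho)$. By Lemma 1(a), such states satisfy

$$
V\le C_0\rho^p \tag{5}
$$

for all large $\rho$, with $C_0$ independent of $K$.

Fix an integer $N$ and start from $v=0$, $|y|=\rho_0$, with $\rho_0$ large. For each $\rho=2^{-i}\rho_0$, $0\le i<N$, choose an interval on which $|y|$ falls from $\rho$ to $\rho/2$ and stays between these values. These intervals can be chosen without overlap. If $\|x\|>K\rho$ on such an interval until $|y|$ first equals $3\rho/4$, then over that part

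$$
\rho/4\le C\int\|x\|\,dt\le C(K\rho)^{1-p}\rho_0^p\le CK^{1-p}2^{Np}\rho .
$$

This is false for a suitable $K=K(N)$. Hence (5) applies at some time when $|y|\ge3\rho/4$. If the rest of the interval has length $t$, Hölder's inequality gives $\rho/4\le Ct^{1-1/p}\rho$. Thus $t\ge c$, independently of $N$, and the total time is at least $cN$. ∎

## 3. Fixed-Time Optimal Control without Drift Information

### 3.1. Construction of the Universal Running Cost

The cost below places a toll on each dyadic shell and waives it at a small gate near $y=0$. Some tolls are much larger than nearby ones. For any plant, these eventually make it cheaper to steer to a gate.

Increase $d$ if necessary so that $d\ge4$, and put $p=2d$. Let $\sigma(k)$ be the number of ones in the binary expansion of $k$, and define

$$
a_k=2^{pk+\sigma(k)},\qquad S_k=\{2^k\le\|x\|\le2^{k+1}\}.
$$

Then $2^{pk}\le a_k\le(k+1)2^{pk}$ and $a_{k+1}\le2^{p+1}a_k$. If $K$ is a positive multiple of $2^j$, then $\sigma(K-1)=\sigma(K-2^j)+j$ and $\sigma(K)\le\sigma(K-2^j)+1$. Hence

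$$
a_{K-1}\ge2^{j-p-1}\max\{a_K,\,a_{K-2^j}\}. \tag{6}
$$

Let $\phi(r)=\min\{r^{1/n},1\}$ on $[0,2]$. For $k\ge1$, let $\phi$ pass affinely from $a_{k-1}$ to $a_k$ on $[2^k,\frac54 2^k]$, and equal $a_k$ on $[\frac54 2^k,2^{k+1}]$.

For $k\ge2$, let $\psi_k$ be the tent function with centre $\frac32 2^k$, half-width $2^{-k}$ and integral $a_k$. Let $\chi_k$ be the trapezoidal function equal to $1$ on $[1+4\cdot2^{-k},\frac32 2^k]$ and with support $[1+3\cdot2^{-k},\frac74 2^k]$. Define

$$
q(x)=\phi(\|x\|)+\sum_{k\ge2}\chi_k(|y|)\,\psi_k(|v|)^2 . \tag{7}
$$

The $k$th summand is supported in $\{\frac54 2^k\le\|x\|\le\frac74 2^k\}$. Thus $q$ is continuous, positive definite and of polynomial growth, and it satisfies (3).

**Theorem 2 (Universal fixed-time cost).** Let $q$ be given by (7). For every plant satisfying Assumption 1 and every $R>0$, optimal controls exist from all states. For every $\kappa\ge1$, the origin is Lyapunov stable for the $\kappa$-optimal trajectories, and there is $T<\infty$ such that all of them satisfy

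$$
x(t)=0\qquad\text{for all }t\ge T.
$$

The bound $T$ depends on the plant, $R$ and $\kappa$, but not on the initial state.

### 3.2. Fixed-Time Closed-Loop Analysis

Put $\lambda_k=2^{(d+2)k}$, so that $a_k\le8^{-k}\lambda_k^2$ and $2^k\lambda_k\le2^{(p-1)k}$. The peak of $\psi_k$ exceeds $2\lambda_k$, so the interval $I_k=\{\psi_k\ge\lambda_k\}$ satisfies $\int_{I_k}\psi_k\ge a_k/2$. Define the gate

$$
\Gamma_k=\{|y|\le1+5\cdot2^{-k},\ |v|=\min I_k\}\subset S_k .
$$

**Lemma 4 (Gate estimates).** There are $C_1,c_1>0$ such that, for all large $k$:

(a) $V\le C_12^{(p-1)k}$ on $\Gamma_k$;

(b) $V\le C_1a_k$ on $S_k$;

(c) every arc that crosses $S_k$, in either direction, at cost less than $c_1a_k$ meets $\Gamma_k$.

*Proof.* (a) Move $v$ radially to $0$ with $\lambda=\lambda_k$. The displacement of $y$ is at most $C4^k/\lambda_k\le2^{-k}$. Hence $|y|\le1+6\cdot2^{-k}$, and $\chi_l(|y|)=0$ for all $l<k$. Also $\psi_k\le\lambda_k$ and $\phi\le\lambda_k^2$ along the move. It therefore costs at most $C2^k\lambda_k$. It ends in $\{\|x\|\le2\}$, where $V$ is bounded.

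(b) Apply Lemma 1(c) with $\rho=2^{k+2}$. If $m=1$, choose $v_1$ so that $v_1v(0)\ge0$. Increase each $|v_i|$ by at most $2^{-k}$ so that all $\psi_l(|v_i|)$ vanish. Replace the jumps by the following vertical moves, with $\lambda=\lambda_k$:

- Initially, move radially out to radius $|v_1|$, and then along that sphere to $v_1$.
- At each switch, move radially from $v_i$ to $0$ and then to $v_{i+1}$.
- At the end, move radially in to radius $\min I_k$.

Since $F$ is globally Lipschitz, these changes alter $y$ by at most $C2^{-k}$. The trajectory thus ends in $\Gamma_k$ and satisfies $2^k-1\le\|x\|\le C2^k$. It meets only summands of (7) with $k\le l\le k+C$, and for these $a_l\le Ca_k$.

By Lemma 3(a), the vertical moves cost at most $C2^k\lambda_k+Ca_k$. While $v$ is constant, $\|x\|\ge2^{k+2}$, so $q=\phi\le Ca_k$ and $|u|^2\le C2^{pk}$. These phases last at most one time unit in total. Together with (a), this proves (b).

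(c) Take a subarc crossing $\{\frac54 2^k\le\|x\|\le2^{k+1}\}$, where $q\ge a_k$. If $|y|\ge\frac32 2^k$ somewhere on it, then $y$ moves by at least $2^{k-2}$. This takes time at least $c$ and costs at least $ca_k$, which is excluded for small $c_1$.

Hence $|y|<\frac32 2^k$, and on a further subarc $|v|$ crosses $I_k$ while staying in it. By Lemma 3(b), again for small $c_1$, this subarc has a point with $|y|\le1+4\cdot2^{-k}$. Whenever $|y|$ exceeds this value, $q\ge\lambda_k^2$. Such times have total length at most $c_18^{-k}$, so $y$ moves by at most $C4^{-k}\le2^{-k}$ during them. The endpoint with $|v|=\min I_k$ therefore lies in $\Gamma_k$. ∎

*Proof of Theorem 2.* Existence and stability follow from Lemma 2. Choose $j\ge1$ with $2^{j-p-1}c_1>\kappa C_1$. Choose $k_1$ so that, for $k\ge k_1$, Lemma 4 holds and

$$
\kappa C_12^{(p-1)k}<c_1a_{k-1}. \tag{8}
$$

Let $B=\{\|x\|\le2^{k_1+1}\}$, and let $t_1$ be the first time in $B\cup\bigcup_{k>k_1}\Gamma_k$.

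*Step 1: reaching a gate.* Suppose $t_1>0$ and $x(0)\in S_k$. Let $K$ be the multiple of $2^j$ with $K\le k<K+2^j$, and put $K'=K+2^{j+1}$.

Before $t_1$, the trajectory cannot cross $S_{K-1}$ inward. Such a crossing starts in $S_K$, where $W\le\kappa C_1a_K<c_1a_{K-1}$ by (6), so it would meet a gate.

Nor can it cross $S_{K'-1}$ outward. It would first visit $S_{K'-2^j}$, after which $W\le\kappa C_1a_{K'-2^j}<c_1a_{K'-1}$.

The trajectory thus stays in $2^{j+1}+1$ shells. Since $q\ge2^{-p-1}a_l$ on $S_l$, (4) gives

$$
t_1\le(2^{j+1}+1)2^{p+1}\kappa C_1 .
$$

*Step 2: passing through the gates.* Suppose the trajectory is in $\Gamma_k$ with $k>k_1$. By Lemma 4 and (8), its next inward crossing of $S_{k-1}$ meets $\Gamma_{k-1}$. Until then $q\ge2^{p(k-2)}$, so the elapsed time is at most $\kappa C_14^p2^{-k}$. Summing over $k$, the trajectory reaches $B$ within a further time $\kappa C_14^p$.

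*Step 3: reaching the origin.* After reaching $B$, it spends at most $\kappa\sup_BV$ in $\{\|x\|\ge1\}$. On bounded sets $q\le C\|x\|^{1/n}$, so Lemma 1(b) with $r=1$ gives $V(x)\le C\|x\|^{1/n+\nu}$ for $\|x\|\le1$. By (4), the time in $S_k$ for $k<0$ is at most $C\kappa2^{k\nu}$. These bounds are summable. ∎

**Remark 1.** The dependence of $T$ on the plant is unavoidable for any $q$ that is Hölder continuous at $0$. For $\dot y=-y+\varepsilon v$, $\dot v=u$, the input $u=0$ bounds $V(1,0)$ independently of $\varepsilon$. Reaching the origin by a given time requires energy at least $c/\varepsilon^2$.

## 4. Predefined-Time Closed-Loop Stability

A common deadline thus requires uniform bounds on the plants. Let $m=1$. The blocks in (2) are then scalars, and rescaling them gives $D_i=1$. Let $\mathcal S_L$ be the set of single-input plants satisfying Assumption 1 with $D_i=1$ and with given $n,d,L$.

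The controller canonical form depends continuously on a controllable pair. Hence every compact set of controllable single-input linear plants of the form (1) lies in some $\mathcal S_L$.

**Theorem 3 (Arbitrary common deadline).** For every $n\ge2$, $d$, $L$, $R>0$, $\kappa\ge1$ and $T>0$, there is a continuous positive definite $q$ of polynomial growth with the following property. For every plant in $\mathcal S_L$, optimal controls exist from all states, the origin is Lyapunov stable for the $\kappa$-optimal trajectories, and all such trajectories satisfy $x(t)=0$ for $t\ge T$.

In this section, $c$ and $C$ depend only on $n,d,L,\kappa$. The constants in Lemmas 1 and 3 are uniform on $\mathcal S_L$.

### 4.1. Construction of the Running Cost

The cost will allow appreciable motion of $y$ only in regions where $|v|\gg|y|$. Every plant traverses these regions quickly, and tolls prevent their repeated use.

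Let $N$ be the even number in $\{n,n+1\}$, and put $w_i=(-1)^{i-1}\binom{N-1}{i-1}$ for $1\le i\le N$.

**Lemma 5 (Routes).** For every sufficiently small $\theta>0$, there are $\delta>0$ and a finite number $J$ of *routes*. A route consists of points $y^0=y^N=0$, nonzero points $y^1,\dots,y^{N-1}$, and compact sets $Y_i^0$ contained in open sets $Y_i\subset\{|y|\le C\theta\}$, $1\le i\le N$. They have the following properties.

(a) Distinct sets $\operatorname{cl}Y_i$ whose indices have equal parity are disjoint. The origin lies in $\operatorname{cl}Y_i$ exactly for $i\in\{1,N\}$. For $0<l<N$, the point $y^l$ lies in $\operatorname{cl}Y_i$ exactly for $i\in\{l,l+1\}$.

(b) Every plant in $\mathcal S_L$ is *served* by some route, in the following sense. For all $M>0$, all $i$ and all $y$ with $|y-My^{i-1}|\le\delta M$, it can be steered from $(y,Mw_i)$ to $(My^i,Mw_i)$ in time $\theta$, with

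$$
y(t)\in MY_i^0,\qquad |v(t)-Mw_i|\le M/2,\qquad |\dot v(t)|\le CM.
$$

*Proof.* See Appendix B. ∎

Fix a small $\theta$, then a large integer $k_0$, and set

$$
\alpha=5n+2d+7,\quad H=2^{N+1},\quad M_k=2^{k^2},\quad \rho_k=M_{k-1},\quad r_0=\rho_{k_0},\quad \eta=r_0^{-5n}.
$$

Below, $o(1)$ refers to $k_0\to\infty$ with $\theta$ fixed. It is uniform over plants, trajectories and $k\ge k_0$. In particular,

$$
\sum_{k\ge k_0}\rho_k/M_k=o(1),\qquad M_{k+J}=M_{k-1}^{1+o(1)}. \tag{9}
$$

Assign route $k\bmod J$ to each *level* $k>k_0$. Writing $M=M_k$, define its *decks* by

$$
Z_{k,i}=\{y\in MY_i,\ M/4<(-1)^{i-1}v<HM\}.
$$

A deck is positive or negative according to the sign of $v$. Its *core* is the subset where $y\in MY_i^0$ and $M/2\le|v|\le HM/2$. The points $My^1,\dots,My^{N-1}$ are the *junctions* of level $k$.

For $k\ge k_0$, *floor* $k$ is the layer $-M/4\le v\le-M/8$, and *roof* $k$ is the layer $HM\le v\le2HM$. In order of increasing $v$, one meets the negative decks of level $k$, floor $k$, all lower levels, the positive decks of level $k$, and roof $k$.

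Define toll functions by the following table, interpolating affinely in $|y|$.

| Range of $\lvert y\rvert$ | Floor toll $\pi_k^-$ | Roof toll $\pi_k^+$ |
|---|---|---|
| $[0,\ \eta(1+3\cdot2^{-k})]$ | $0$ | $0$ |
| $[\eta(1+4\cdot2^{-k}),\ \rho_k]$ | $M^{\alpha+2}$ | $0$ |
| $[2\rho_k,\ M]$ | $M^{\alpha+1}$ | $M^{\alpha+1}$ |
| $[2M,\ \infty)$ | $M^{\alpha+1/2}$ | $0$ |

Then lower $\pi_k^-$ near each junction of level $k$. It equals $M^{\alpha+1/2}$ within distance $1$ of the junction, and rises affinely to $M^{\alpha+1}$ at distance $2$.

Let $\phi$ be continuous and increasing, with $\phi(r)=r_0^{\alpha+6}r^{1/n}$ for $r\le r_0$ and $\phi(r)=r^{2\alpha}$ for $r\ge2r_0$. Let $q_0$ be continuous, equal to $\phi(\|x\|)$ off the decks, equal to $\|x\|^{2d}$ on the cores, and between these values elsewhere. Let $\psi^-,\psi^+$ be the tents of height $1$ on $[-1/4,-1/8]$ and $[H,2H]$. Define

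$$
q(x)=q_0(x)+\sum_{k\ge k_0}\Big[\psi^-(v/M_k)\,\pi_k^-(y)^2+\psi^+(v/M_k)\,\pi_k^+(y)^2\Big]. \tag{10}
$$

This function has polynomial growth and satisfies (3) with $c_0=1$. The gates now lie on top of the floors:

$$
\Gamma_k=\{|y|\le\eta(1+5\cdot2^{-k}),\ v=-M_k/8\}.
$$

### 4.2. Closed-Loop Analysis

**Lemma 6 (Value estimates).** For large $k_0$, every plant in $\mathcal S_L$ satisfies:

(a) $V(x)\le Cr_0^{\alpha+6}\|x\|^{1/n}(\|x\|/r_0)^\nu$ for $\|x\|\le1$;

(b) $V\le CM_k^{\alpha+1}$ on $\Gamma_k$;

(c) $\kappa V\le M_l^{\alpha+7/4}$ when $v=2HM_l$, $|y|\le M_l/2$ and $l\ge k_0$;

(d) $V\le CM_k^{\alpha+2}$ at points of $\operatorname{cl}Z_{k,i}$ with $v>0$ or $|y|\ge3\rho_k$;

(e) $V(x)\le\max\{\|x\|,r_0\}^{\alpha+4}$ everywhere.

*Proof.* Every vertical move at scale $M_k$ uses $\lambda=M_k^\alpha$. It displaces $y$ by at most $CM_k^{2-\alpha}\le\eta2^{-k}$. Apart from tolls, it costs at most $CM_k^{\alpha+1}$.

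(a) This is Lemma 1(b) with $r=r_0$.

(b) Move up to $v=0$. All floor tolls on the way vanish. The move ends with $\|x\|\le2\eta$, where (a) gives $V\le Cr_0^{\alpha+1}$.

(c) Some level $k\in(l,l+J]$ serves the plant. Move up to $v=M_k$. No toll is paid, and $|y|\le\rho_k\le\delta M_k$ on arrival.

Follow the route by Lemma 5(b), moving vertically from $M_kw_i$ to $M_kw_{i+1}$ at each junction. The motion in the cores costs at most $CM_k^{2d}$. On each of these vertical moves, $y$ stays within distance $1$ of a junction and $|y|\ge2\rho_k$. Hence $\sqrt q\le CM_k^{\alpha+1/2}$, also in the lower-level layers.

The route ends at $y=0$, from which a toll-free move leads to $\Gamma_k$. The total is at most $CM_{l+J}^{\alpha+3/2}$, and (9) gives (c).

(d) Move up to $v=2HM_k$ and use (c). All tolls on the way are at most $M_k^{\alpha+1}$.

(e) Take the least $l\ge k_0$ with $\|x\|\le M_l/4$. Move up to $v=2HM_l$, at cost at most $CM_l^{\alpha+3}$, and use (c) and (9). ∎

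*Proof of Theorem 3.* Lemma 2 gives existence and stability. Fix a plant and a $\kappa$-optimal trajectory.

*Step 1: time off the decks.* Apply (4) with Lemma 6(a),(e). The time in $\{0<\|x\|\le1\}$ is at most $Cr_0^{-\nu}$, and the time in $\{1\le\|x\|\le2r_0\}$ is at most $Cr_0^{-2}$. For $r\ge2r_0$, the off-deck time in $\{r\le\|x\|\le2r\}$ is at most $Cr^{4-\alpha}$. Since $|\dot y|\le C\|x\|$, summation gives

$$
\text{off-deck time with }x\ne0\text{ is }o(1),\qquad \int_{\text{off decks}}|\dot y|\,dt\le1. \tag{11}
$$

Moreover, $y$ moves by at most $CM_k^{5-\alpha}\le\eta2^{-k}$ inside floor $k$. A crossing of this floor that has $|y|\le\eta(1+4\cdot2^{-k})$ somewhere therefore meets $\Gamma_k$. By Lemma 3(b), a crossing that avoids $\Gamma_k$ costs at least

$$
\begin{cases}
cM_k^{\alpha+3/2} & \text{always},\\
cM_k^{\alpha+2} & \text{if }|y|\le M_k\text{ and }y\text{ stays at distance}\ge2\text{ from the level-}k\text{ junctions},\\
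cM_k^{\alpha+3} & \text{if }|y|\le\rho_k\text{ throughout}.
\end{cases} \tag{12}
$$

It remains to bound the time on decks. Let $\xi=\bar y_{n-1}$ be the last coordinate of $Py$, so that $|\xi|\le L|y|$ and $\dot\xi=v+\Delta_{n-1}$. For small $\theta$,

$$
|y|\le C\theta M_k\le M_k/4,\qquad \operatorname{sgn}(v)\,\dot\xi\ge M_k/8\qquad\text{on decks of level }k. \tag{13}
$$

Call a time interval *axial* if all decks visited in it have the same sign, and $|y|\le3\rho_k$ at the first and last visit to each level $k$. By (11) and (13), the deck time in an axial interval is at most

$$
\sum_{k>k_0}8(6L\rho_k+L)/M_k=o(1). \tag{14}
$$

*Step 2: after the first gate.* Let $t_*$ be the first time in a gate, with $t_*=\infty$ if there is none. No positive deck is visited after $t_*$.

Indeed, to reach one from $\Gamma_k$, the trajectory must cross floors $k-1,\dots,k_0$ in turn. On $\Gamma_l$ one has $W\le CM_l^{\alpha+1}<cM_{l-1}^{\alpha+3/2}$. By (12) and induction, each of these crossings ends in a gate. Thus eventually $W\le CM_{k_0}^{\alpha+1}$. But the subsequent crossing of $M_{k_0+1}/8\le v\le M_{k_0+1}/4$ costs at least $cM_{k_0+1}^{\alpha+1}$, a contradiction.

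Hence $\xi$ decreases on every deck visited after $t_*$. Since $|\xi(t_*)|\le L$ and $\xi\to0$, (11) and (13) bound this deck time by $16L/M_{k_0}=o(1)$.

*Step 3: changes of level before $t_*$.* From now on consider only times before $t_*$. Let $t_0$ be the infimum of the times at which $x$ lies in some $Z_{k,i}$ with $v>0$ or $|y|\ge3\rho_k$. Put $t_0=t_*$ if there are none. The interval before $t_0$ is axial, so (14) applies to it.

After $t_0$, call the off-deck arc between two consecutive distinct decks a *transfer*. There are finitely many, because the trajectory converges and the deck closures are disjoint and locally finite. By (11), $y$ moves by at most $1$ during a transfer. The transfers that change level divide the motion into *stays*, each at one level.

At the beginning of a stay at level $k$,

$$
W\le CM_k^{\alpha+2}\ \text{ for the first stay},\qquad W\le M_k^{\alpha+7/4}\ \text{ for later stays}. \tag{15}
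$$

The first bound is Lemma 6(d). For the second, argue by induction and consider a transfer, in either direction, between levels $l<k$. It has $|y|\le M_l/2$. By Lemma 5(a) and (9), its level-$k$ deck is $Z_{k,1}$ or $Z_{k,N}$. The latter would require a floor crossing of cost at least $cM_k^{\alpha+3}$, contrary to (15) for the preceding stay. So the deck is $Z_{k,1}$, and the transfer crosses roof $l$. Lemma 6(c) at the top of that roof proves (15).

More is true for every change of level after the first. The part of the transfer below the top of roof $l$ then costs at most $M_l^{\alpha+7/4}$. This follows from (15) for an upward transfer and from Lemma 6(c) for a downward one. A roof crossing with $2\rho_l\le|y|\le M_l$ costs at least $cM_l^{\alpha+2}$. Therefore $|y|\le3\rho_l$ throughout the transfer, and its level-$l$ deck is $Z_{l,1}$ or $Z_{l,N}$. The second line of (12) excludes $Z_{l,N}$. Thus

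$$
\text{every change of level after the first joins }Z_{l,1}\text{ and }Z_{k,1},\text{ with }|y|\le3\min\{\rho_l,\rho_k\}. \tag{16}
$$

*Step 4: duration of one stay.* Consider a stay at level $k$, and write $M=M_k$. By Lemma 5(a), each of its transfers joins decks of opposite sign, and so crosses floor $k$. Call the transfer a *hop* if $y$ comes within distance $2$ of a junction $My^i$. A hop stays within distance $3$ of that junction and joins $Z_{k,i}$ and $Z_{k,i+1}$.

By (12) and (15), the stay has at most $CM^{1/2}$ hops and at most $C$ other transfers. It thus splits into at most $C$ *runs* in which all transfers are hops.

Hops connect the decks as a path. Within a run, every excursion from a given deck to other decks must therefore return through the junction by which it left. Such an excursion changes $\xi$ by at most $6L$. Let $\Delta\xi$ be the change of $\xi$ between the first and last visit to this deck in the run. By (11) and (13), the time $\tau$ spent in the deck during the run satisfies

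$$
M\tau/8\le|\Delta\xi|+CM^{1/2}. \tag{17}
$$

Since $|\Delta\xi|\le C\theta M$, each stay has deck time at most $C\theta+o(1)$.

*Step 5: summation over the stays.* Consider a stay other than the first, the second and the last. By (12) and (15), it is a single run. By (16), it begins and ends at $Z_{k,1}$ with $|y|\le3\rho_k$.

Inequality (17) then bounds the distance travelled by $y$ in that deck by $C(\rho_k+M_k^{1/2})=o(M_k)$. This is too short to reach the junction $M_ky^1$, so the stay contains no hop. All these stays together therefore form one axial interval.

Adding (11), Step 2, the two axial intervals and at most three remaining stays, the settling time is at most

$$
C\theta+o(1).
$$

The constant $C$ does not depend on $\theta$. Choose $\theta$ with $C\theta\le T/2$, and then $k_0$ so that the remainder is at most $T/2$. ∎

### 4.3. Consequence for Integral Reinforcement Learning

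**Corollary 1 (Relative critic errors).** Use the cost of Theorem 2 or 3 on a plant covered by that theorem. Let a critic satisfy $0\le\hat V\le\kappa_1V$, where $\kappa_1\ge1$. Suppose that, for some $\tau>0$ and $\varepsilon\in[0,1)$, a closed-loop trajectory satisfies

$$
\hat V(x(t+\tau))-\hat V(x(t))+\int_t^{t+\tau}\ell\,dt'\le\varepsilon\int_t^{t+\tau}\ell\,dt'\qquad\text{for all }t\ge0.
$$

If $\kappa\ge\kappa_1/(1-\varepsilon)$, the trajectory reaches the origin exactly, by the time $T$ of that theorem.

*Proof.* Summing over consecutive windows gives $(1-\varepsilon)W(t)\le\hat V(x(t))$. The trajectory is therefore $\kappa$-optimal. ∎

## 5. Conclusion

For Lipschitz strict-feedback plants in unknown linear coordinates, with known actuated subspace and matched growth degree, a fixed-time objective with constant control weight does not require identification of the drift. One state cost works for the whole class. On uniformly bounded single-input families, the deadline can also be chosen freely.

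These results concern the choice of objective. The optimal policy still depends on the plant, and its continuity is not asserted. The constants are very large, and no particular learning law is shown to meet the conditions of Corollary 1. Arbitrary deadlines with several inputs, and unknown actuated subspaces, are not settled here.

## Appendix A. Proof of Lemma 1

*A perturbation estimate.* Consider $\zeta'=A\zeta+B\omega$ on a fixed interval. Let $\mathcal U$ be a finite-dimensional space of bounded inputs whose endpoint map is onto, and let $(\zeta^*,\omega^*)$ be a solution. Let $e$ be $\varepsilon$-Lipschitz with $e(0)=0$.

For $\varepsilon$ below a threshold independent of $(\zeta^*,\omega^*)$, the system $\zeta'=A\zeta+B\omega+e(\zeta)$ can be steered between any two endpoints by some $\omega\in\omega^*+\mathcal U$, with

$$
\sup|\zeta-\zeta^*|+\sup|\omega-\omega^*|\le C(\varepsilon\sup|\zeta^*|+\beta). \tag{A.1}
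$$

Here $\beta$ is the sum of the distances from the two endpoints to those of $\zeta^*$.

To see this, replace $e(\zeta)$ by $e(\tilde\zeta)$ for a given continuous curve $\tilde\zeta$. Select $\omega-\omega^*$ through a fixed linear right inverse of the endpoint map. The resulting map $\tilde\zeta\mapsto\zeta$ is $C\varepsilon$-Lipschitz, and the left side of (A.1) is at most $C(\varepsilon\sup|\tilde\zeta|+\beta)$. For small $\varepsilon$ this map is a contraction, and its fixed point satisfies (A.1).

*Scaling.* For $0<\theta\le1$, put $E_\theta=\operatorname{diag}(\theta^sI,\dots,\theta I)$ and $z=E_\theta^{-1}Py$. In the time variable $t/\theta$, (2) becomes

$$
z_i'=D_iz_{i+1}+e_i(z),\qquad z_{s+1}=v, \tag{A.2}
$$

where $e(0)=0$ and $e$ is $C\theta$-Lipschitz. The linear part $z'=A_0z+B_0v$ is controllable because the $D_i$ are onto. Its extension by $v'=\omega$ is also controllable.

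*Parts (a) and (b).* Apply (A.1) to the extension on $[0,1]$ with $\zeta^*=0$. Since $s\le n-1$, there is $\theta_0$ such that, for $\theta\le\theta_0$, the state $x_0$ is steered to $0$ in time $\theta$ with

$$
\|x(t)\|\le C\theta^{1-n}\|x_0\|,\qquad |\dot v(t)|\le C\theta^{-n}\|x_0\|.
$$

Taking $\theta=\theta_0$ proves (a). For (b), take $\theta=\theta_0(\|x_0\|/r)^{1/(2n)}$. Both bounds are then at most $C(r\|x_0\|)^{1/2}$, so $|u|^2\le Cr^d\|x_0\|$. The integral in (b) is at most $C\theta^{1/n}\|x_0\|^{1/n}+C\theta\|x_0\|$, which gives the claim.

*Part (c).* Since $A_0$ is nilpotent, the sampled pair $\Phi=e^{A_0}$, $\Psi=\int_0^1e^{A_0t}B_0\,dt$ is controllable. Consider the vector space of inputs with $2n+1$ unit steps that steer the linear system from $0$ to $0$. None of the linear maps $v_i$ and $z(l)$, $1\le l\le2n$, vanishes identically on this space:

- For $i\le n+1$, wait until step $i$, apply a value with $\Psi v_i\ne0$, and return to $0$ in the remaining steps.
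- For $i\ge n+1$, choose $\Psi v_i\ne0$, reach $z(i-1)=-\Phi^{-1}\Psi v_i$, apply $v_i$, and then rest at $0$.

A real vector space is not a finite union of proper subspaces. Hence some such input $v^*$ has all its values and all its switching states nonzero.

Apply (A.1) to (A.2), with step inputs and nominal input $\pm\mu\rho v^*$. The deviation is at most $C(\theta\mu+\theta^{-s})\rho$. Choose $\theta$ small and then $\mu$ large. The values and switching states then differ from the nominal ones by at most half their size. Since $|y|\ge c\theta^s|z|$, a further increase of $\mu$ gives (c). ∎

## Appendix B. Proof of Lemma 5

Here $s=n-1$, and the linear part of (A.2) is a chain of $s$ integrators. An input steers this chain from $0$ to $0$ exactly when it is orthogonal to all polynomials of degree less than $s$. A step input of this kind with nonzero values has at least $s$ sign changes. Otherwise, some polynomial of degree less than $s$ would have the same sign pattern.

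Let $z^*$ be the response from $0$ to the input equal to $w_i$ on $[i-1,i]$. Finite differences of order $N-1$ annihilate polynomials of degree less than $s$, so $z^*(N)=0$. Two further facts hold.

First, $z^*(t)\ne0$ for $0<t<N$. Otherwise the input would have at least $2s$ sign changes, whereas $N-1<2s$.

Second, $z^*(t)\ne z^*(t')$ whenever $0<t<t'<N$ and $[t,t']$ contains a whole step. Otherwise, removing $[t,t']$ would leave an input from $0$ to $0$ with at most $N-1$ steps, starting positive and ending negative. Its number of sign changes would be odd, hence at most $N-3<s$.

These facts give the incidence relations in (a) for the arcs $z^*([i-1,i])$ and the points $z^*(l)$. The relations persist for the closed $2\gamma$-neighbourhoods of the arcs, for some $\gamma=\gamma(n)>0$.

The admissible matrices $P$ form a compact set. Choose finitely many of them, $P_j$, such that every admissible $P$ satisfies

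$$
|E_\theta^{-1}PP_j^{-1}E_\theta-I|\le\theta
$$

for some $j$. Define route $j$ by applying $P_j^{-1}E_\theta$ to the points $z^*(i)$, to the closed $\gamma$-neighbourhoods of the arcs, and to their open $2\gamma$-neighbourhoods. This gives $y^i$, $Y_i^0$ and $Y_i$, respectively. Part (a) holds, and $|y|\le C\theta$ on $Y_i$.

Take $\delta=\theta^n$, and assign to each plant an index $j$ as above. In the plant's coordinates $z$, the endpoints required in (b) lie within $C\theta M$ of $Mz^*(i-1)$ and $Mz^*(i)$. Apply (A.1) to the extended system with nominal solution $(Mz^*,Mw_i)$. The deviations of $z$, $v$ and $v'$ are at most $C\theta M$.

Consequently $E_\theta^{-1}P_jy$ stays within $C\theta M$ of $Mz^*$, and $|\dot v|\le CM$. For $C\theta\le\min\{\gamma,1/2\}$, this proves (b). ∎
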